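\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\title{The price of being second in\\ random two-stage projects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Prob}{\mathsf{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\maketitle

\begin{abstract}
Two projects with $n$ tasks share one schedule, which minimizes the maximum lateness of the first project and, subject to this, that of the second. We ask how much a project loses by being second when all time lags are independent and uniform on $[0,1]$. There are two regimes. With limiting probability $1-1/e$, the loss is $O(1/n)$, and we find the joint limit law of the two optimal values. With limiting probability $1/e$, the loss is $(3\log\log n+O(1))/(en)$. In the latter regime, a concession of $\delta/(en)$ by the first project, where $\delta\to0$, replaces $3\log\log n$ by $-\log(\delta+\log^{-3}n)$. Without a concession, a project in any fixed later position loses the same as the second, up to $O(1/n)$. The results hold for a class of distributions of time lags, and all error terms are understood in probability.
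\end{abstract}

\section{Introduction}

Many scheduling problems with temporal constraints and time-oriented criteria can be written as optimization problems over the max-plus semiring \cite{Butkovic}. Tropical optimization then expresses their optimal values through spectral radii and traces, and their solution sets through Kleene stars.

Krivulin and Sergeev \cite{KS} solved in this way a two-stage problem, in which two similar projects have common start times and due dates. The second project may choose only among the schedules that minimize the maximum lateness of the first. Related work treats bi-objective \cite{HAM,Krivulin1}, lexicographic \cite{Krivulin2} and bilevel \cite{SL} tropical problems. These results describe the solution of a given instance. They do not indicate how much the second project typically pays for the priority of the first, and, to our knowledge, this question has not been studied.

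For one random project, the optimal value is understood, because it is given by a minimum mean cycle in a complete digraph with random weights. Mathieu and Wilson \cite{MW} found that this cycle is short with positive probability and long with positive probability. Ding, Sun and Wilson \cite{DSW} determined the mean of the long cycle up to a relative error of order $\log^{-3}n$ and showed that its length is of order $\log^{3}n$. The second stage depends on the whole set of first-stage optimal schedules, which these results do not describe.

In this paper, we determine the behavior of the second stage. Let $\mu$ and $\eta$ be the optimal values of the two stages for independent time lags uniform on $[0,1]$. On an event of limiting probability $1-1/e$, the gap $n(\eta-\mu)$ has a limit law, which we compute. On the complementary event,
\begin{equation*}
\eta-\mu=\frac{3\log\log n+O_{\Prob}(1)}{en},
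\end{equation*}
where $O_{\Prob}(1)$ denotes a quantity bounded in probability. By comparison, the optimal values of the two projects scheduled separately differ by $O_{\Prob}(1)/n$. We also find how the gap decreases when the first project concedes a little, and what happens at later stages.

The first regime is handled by the Poisson approximation method of \cite{MW}. For the second, we use the main theorem of \cite{DSW}, and their idea of cutting a cycle into sharp descents and pieces of range about $\log n$. Their random walk estimates concern exponential steps, whereas several projects produce mixed step distributions that vary with $n$. We prove instead an $L^{2}$ estimate whose constant does not depend on the mixture, and combine it with an exchangeability argument for the arcs of the two projects.

Section~\ref{s:problems} formulates the problems, and Section~\ref{s:tools} develops the tools. The main results are Theorems~\ref{T:short} and~\ref{T:long} in Section~\ref{s:solution}. They are restated in terms of schedules in Section~\ref{s:overall}.

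\section{Project scheduling problems}
\label{s:problems}

Products of bold matrices and vectors are taken in max-plus algebra, so that
\begin{equation*}
\bm{x}^{-}\bm{A}\bm{x}=\max_{i,j}(a_{ij}+x_{j}-x_{i}).
\end{equation*}
The minimum of this expression over $\bm{x}\in\mathbb{R}^{n}$ is the spectral radius $\rho(\bm{A})$, which is the maximum cycle mean of $\bm{A}$. All other operations are the usual ones, and $\ell=\log n$.

\subsection{Two-stage problem}

Consider a project with $n$ workers and $n$ tasks. Worker $j$ starts at time $x_{j}$, and task $i$ finishes at time $\max_{j}(c_{ij}+x_{j})$, where $\bm{C}=(c_{ij})$ is the matrix of time lags. If task $i$ has due date $d_{i}$, then the maximum lateness is $\bm{d}^{-}\bm{C}\bm{x}$. A second project has the matrix $\bm{A}$ in place of $\bm{C}$, and the same $\bm{x}$ and $\bm{d}$.

We suppose that worker $i$ is responsible for task $i$, and that $d_{i}$ may exceed $x_{i}$ by at most a common allowance. The allowance only shifts both objectives by a constant, so we set it to zero. This is the problem of \cite{KS} in which both matrices of due date-start constraints are tropical identity matrices. We omit box constraints, since Proposition~\ref{P:reduction} shows that fixed time windows do not affect the results.

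As it is optimal to take $\bm{d}=\bm{x}$, the optimal values of the two stages are
\begin{equation}
\mu=\rho(\bm{C}),
\qquad
\eta=\min\{\bm{x}^{-}\bm{A}\bm{x}:\ \bm{x}^{-}\bm{C}\bm{x}\leq\mu\}.
\label{E:two}
\end{equation}
The price of being second is the difference $\eta-\rho(\bm{A})\geq0$.

\subsection{Concessions and further stages}

More generally, take a fixed number $q\geq2$ of projects with matrices $\bm{A}_{1}=\bm{C}$, $\bm{A}_{2}=\bm{A},\ldots,\bm{A}_{q}$. Given a concession $\delta\geq0$, we define
\begin{equation*}
\mu_{1}=\mu+\frac{\delta}{en},
\qquad
\mu_{p}=\min\{\bm{x}^{-}\bm{A}_{p}\bm{x}:\ \bm{x}^{-}\bm{A}_{i}\bm{x}\leq\mu_{i},\ i<p\},
\quad
p=2,\ldots,q.
\end{equation*}
For $\delta=0$, this is the lexicographic problem with $q$ stages, and $\mu_{2}=\eta$. Throughout, $\delta=\delta_{n}$ is deterministic and tends to zero.

\subsection{Random time lags}

Let the entries of all matrices be independent copies of $\tau-X$, where $\tau$ is a constant and $X\geq0$ has density $1+O(s)$ at points $s$ of an interval $[0,s_{0}]$. Uniform time lags on $[0,1]$ are an example. Any other positive value of the density at zero reduces to this case by a change of the time unit. When $X$ is exponential with mean one, we speak of the exponential model.

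We work with the scaled quantities
\begin{equation*}
\xi_{ij}^{p}=en\bigl(\tau-(\bm{A}_{p})_{ij}\bigr),
\qquad
W=en(\tau-\mu),
\qquad
Y_{p}=en(\mu_{p}-\mu_{1}).
\end{equation*}
Thus $W$ is the minimum cycle mean of the array $(\xi_{ij}^{1})$, loops included. In the exponential model, each $\xi_{ij}^{p}$ has density at most $1/(en)$.

\section{Cycles and kernels}
\label{s:tools}

\subsection{Colored graphs}

Let $\G(w;y_{2},\ldots,y_{q})$ be the graph on the vertices $1,\ldots,n$ that has, for each ordered pair $(i,j)$ and each $p\leq q$, an arc of color $p$ and weight $\xi_{ij}^{p}+y_{p}-w$, where $y_{1}=0$. Cycles are directed and have no repeated vertices. Cycles that use different parallel arcs are considered different.

\begin{proposition}
\label{P:cycles}
We have $Y_{q}\leq y$ if and only if $\G(W-\delta;Y_{2},\ldots,Y_{q-1},y)$ has no cycle of negative weight. Every negative cycle of this graph contains an arc of color $q$.
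\end{proposition}
\begin{proof}
The inequality $\bm{x}^{-}\bm{A}_{p}\bm{x}\leq\mu_{1}+y_{p}/(en)$ means that
\begin{equation*}
en(x_{j}-x_{i})\leq\xi_{ij}^{p}+y_{p}-(W-\delta)
\quad\text{for all }i,j.
\end{equation*}
A system of difference inequalities is solvable exactly when its graph has no negative cycle, which is the trace condition used in \cite{KS}. The inequalities with $p<q$ are solvable by the definition of $\mu_{1},\ldots,\mu_{q-1}$.
\end{proof}

\begin{proposition}
\label{P:reduction}
The random model can be coupled with the exponential model so that $W,Y_{2},\ldots,Y_{q}$ coincide in the two models with probability tending to one. With probability tending to one, these values are also unchanged by box constraints on $\bm{x}$ and $\bm{d}$ whose windows all contain a fixed interval of positive length.
\end{proposition}
\begin{proof}
Truncate all $\xi_{ij}^{p}$ at $n^{1/4}$. By the assumption on the density, the squared Hellinger distance between the laws of a truncated entry in the two models is $O(n^{-9/4})$. There are $qn^{2}$ independent entries, so the truncated arrays can be made equal with probability tending to one.

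In the exponential model, the largest $\xi^{1}$-distance $D$ from a given vertex is distributed as $en\sum_{k=1}^{n-1}X_{k}/(k(n-k))$, with independent unit exponentials $X_{k}$. This follows by growing the shortest path tree, as in \cite{Janson}. Since $(1-x)^{-1}\leq e^{2x}$ on $[0,1/2]$, we have
\begin{equation*}
\mathsf{E}\,e^{D/(4e)}\leq\exp\sum_{k=1}^{n-1}\frac{n}{2k(n-k)}\leq en.
\end{equation*}
Hence, with probability tending to one, all $\xi^{1}$-distances are at most $40\ell$, and each color has an entry at most $40\ell$. For large $n$, this event depends only on the truncated arrays. Suppose that it occurs and that $n^{1/4}>120\ell$.

Put $v_{p}(\bm{u})=\min_{i,j}(\xi_{ij}^{p}+u_{i}-u_{j})$, so that $\bm{x}^{-}\bm{A}_{p}\bm{x}=\tau-v_{p}(\bm{u})/(en)$ for $u_{i}=enx_{i}$. With or without truncation, $v_{1}(\bm{u})\geq0$ implies $|u_{i}-u_{j}|\leq40\ell$ for all $i,j$. For vectors that satisfy the latter inequalities, $v_{p}(\bm{u})\leq80\ell$, and no entry of size at least $n^{1/4}$ attains the minimum. Therefore, the set $\{v_{1}\geq0\}$ and the functions $v_{p}$ on it are determined by the truncated arrays.

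The same is then true of $W=\max v_{1}\geq0$ and, if $W\geq\delta$, of all $Y_{p}$. The event $W<\delta$ has vanishing probability in the exponential model by \eqref{E:MW} below. Finally, an optimal $\bm{x}$ satisfies $|x_{i}-x_{j}|=O(\ell/n)$, so a translate of it fits into the windows.
\end{proof}

All remaining proofs are carried out in the exponential model.

\subsection{Convolution on an interval}

Let $\|\cdot\|$ be the norm of $L^{2}(\mathbb{R})$. For $\kappa\in L^{1}(\mathbb{R})$, denote by $\lambda_{a}(\kappa)$ the supremum of $\|\kappa*f\|/\|f\|$ over nonzero $f$ supported in an interval of length $a$. This is a seminorm of $\kappa$ that is invariant under translations. Our kernels are combinations of translates of
\begin{equation*}
\kappa_{w}(s)=e^{-1-s}\ind\{s\geq-w\}.
\end{equation*}

\begin{proposition}
\label{P:norm}
Put $\beta=\pi/(a+2)$ and $\lambda=e^{w-1}(1+\beta^{2})^{-1/2}$. Then $\lambda_{a}(\kappa_{w})\leq\lambda$. If $0\leq\alpha\leq1/2$, $\alpha y^{2}\leq1/4$ and $\beta^{2}y^{2}\leq1/2$, then
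\begin{equation*}
\lambda_{a}\bigl(\kappa_{w}-\alpha\kappa_{w}(\cdot-y)\bigr)\leq\lambda\sqrt{1-\alpha}.
\end{equation*}
\end{proposition}
\begin{proof}
The Fourier multiplier $(1+\omega^{2})^{-1}$ is convolution with $e^{-|s|}/2$. Its compression to $[-a/2,a/2]$ has the positive eigenfunction $\cos(\beta_{0}s)$ with eigenvalue $(1+\beta_{0}^{2})^{-1}$, where $\beta_{0}\in(0,\pi/a)$ solves $\beta_{0}\tan(\beta_{0}a/2)=1$. By the Schur test, this eigenvalue is the norm of the compression. Moreover, $\beta_{0}a/2=\pi/2-\arctan\beta_{0}$ gives $\beta_{0}\geq\beta$. Hence, for $f$ supported in an interval of length $a$,
\begin{equation}
\frac{1}{2\pi}\int\frac{|\hat{f}(\omega)|^{2}}{1+\omega^{2}}\,d\omega\leq\frac{\|f\|^{2}}{1+\beta^{2}}.
\label{E:fourier}
\end{equation}
As $|\hat{\kappa}_{w}(\omega)|^{2}=e^{2w-2}/(1+\omega^{2})$, the first claim follows.

For the second, we have $|1-\alpha e^{i\omega y}|^{2}\leq(1-\alpha)^{2}+\alpha y^{2}\omega^{2}$, and so
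\begin{equation*}
\frac{|1-\alpha e^{i\omega y}|^{2}}{1+\omega^{2}}
\leq\alpha y^{2}+\frac{(1-\alpha)^{2}-\alpha y^{2}}{1+\omega^{2}}.
\end{equation*}
The last numerator is nonnegative. By \eqref{E:fourier}, the square of the seminorm is at most $\lambda^{2}((1-\alpha)^{2}+\alpha y^{2}\beta^{2})\leq\lambda^{2}(1-\alpha)$.
\end{proof}

We call a nonnegative $\kappa\in L^{1}(\mathbb{R})$ \emph{$H$-admissible} if
\begin{itemize}
\item[(a)] $\kappa(s)=0$ for $s<-2$, and $\kappa(s)\geq e^{-s}/6$ for $s\geq-1/2$;
\item[(b)] $\kappa(s)\leq6\kappa(s')$ whenever $s\leq s'\leq s+1$;
\item[(c)] $\lambda_{H+2}(\kappa)<1$.
\end{itemize}
Note that the integral of an admissible kernel may exceed one.

For a closed interval $I$ and $x\in I$, define the exit density
\begin{equation*}
E_{I}(x,t)=\ind\{t\notin I\}\sum_{k\geq1}\int_{I^{k-1}}\prod_{i=1}^{k}\kappa(x_{i}-x_{i-1})\,dx_{1}\cdots dx_{k-1},
\end{equation*}
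where $x_{0}=x$ and $x_{k}=t$.

\begin{proposition}
\label{P:exit}
For each $b\geq0$, there is a constant $C_{b}$ with the following property. If $\kappa$ is $H$-admissible, the length of $I$ is between $1$ and $H$, and $x\in I$ lies within distance $b$ of an endpoint of $I$, then $\|E_{I}(x,\cdot)\|\leq C_{b}$.
\end{proposition}
\begin{proof}
Let $g_{0}$ be the indicator of the two unit intervals adjacent to $I$ from outside. Put $g_{i+1}=\ind_{I}(\kappa*g_{i})$ and $g=\sum_{i\geq0}g_{i}$. By (c), the series converges in $L^{2}$ and $\|\kappa*g\|\leq\|g\|$. Since $\ind_{I}(\kappa*g)=\ind_{I}g$, we obtain
\begin{equation}
\|\ind_{\mathbb{R}\setminus I}(\kappa*g)\|^{2}
=\|\kappa*g\|^{2}-\|\ind_{I}g\|^{2}
\leq\|g_{0}\|^{2}=2.
\label{E:energy}
\end{equation}

By (a), $\kappa\geq1/10$ on $[-1/2,1/2]$. It follows by induction on $i\geq1$ that $g_{i}\geq40^{-i}$ at all points of $I$ within distance $i/4$ of an endpoint. Indeed, the $1/2$-neighborhood of such a point contains an interval of length $1/4$ on which $g_{i-1}\geq40^{1-i}$. Thus $\ind_{[x-1,x]}\leq40^{j}(g_{0}+g_{j})$ for $j=\lceil4b+4\rceil$, and (b) gives
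\begin{equation*}
\kappa(\cdot-x)\leq6\,\kappa*\ind_{[x-1,x]}\leq6\cdot40^{j}\,\kappa*(g_{0}+g_{j}).
\end{equation*}

Consequently, the $k$th term of $E_{I}(x,\cdot)$ is at most $6\cdot40^{j}\,\kappa*(g_{k-1}+g_{j+k-1})$ outside $I$. Summing over $k$ and using \eqref{E:energy}, we obtain the claim with $C_{b}=12\sqrt{2}\cdot40^{j}$.
\end{proof}

\subsection{Counting nonpositive cycles}

The next statement is our main tool. It matters for both of its applications that the constant does not depend on the kernel or on the factors $\psi_{p}$.

\begin{proposition}
\label{P:count}
For any $h\geq0$ and $\varepsilon>0$, there are $C(h,\varepsilon)$ and $n_{0}(h,\varepsilon)$ such that the following holds for $n\geq n_{0}$. Let each ordered pair of $n$ vertices carry one arc of each color $p\leq q$, and let the arc weights be independent, with density $f_{p}$ for color $p$. Suppose that numbers $\psi_{p}\geq1$ and an $(\ell-h)$-admissible kernel $\kappa$ satisfy
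\begin{equation}
\sum_{p}\psi_{p}f_{p}(s)\leq e^{s}\kappa(s)/n
\quad\text{for almost all }s.
\label{E:dominate}
\end{equation}
For a cycle $\gamma$, let $\Psi(\gamma)$ be the product of the factors $\psi_{p}$ over its arcs. Then, with probability at least $1-\varepsilon$, the sum of $\Psi(\gamma)$ over all cycles of nonpositive weight is at most $C(h,\varepsilon)$.
\end{proposition}
\begin{proof}
Put $H=\ell-h$. A trail is a walk without repeated arcs. We denote the partial sums of its weights by $S_{0}=0,S_{1},\ldots,S_{k}$, and call it an \emph{$a$-descent} if $S_{1},\ldots,S_{k-1}\in[-a,0]$ and $S_{k}<-a$.

We first bound the number of descents. There are $n^{k+1}$ vertex sequences for a trail with $k$ arcs, and all weights are at least $-2$. For $1\leq a\leq H$, it follows from \eqref{E:dominate} and Proposition~\ref{P:exit} that the expected number of $a$-descents is at most
\begin{equation}
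n\int_{-a-2}^{-a}e^{t}E_{[-a,0]}(0,t)\,dt\leq\sqrt{2}\,C_{0}\,e^{\ell-a}.
\label{E:descents}
\end{equation}

Next, a trail of weight less than $-a-2M$, where $M\geq0$ is an integer, contains at least $M+1$ different $a$-descents. To see this, let $t_{i}$ be the last index with $S_{t_{i}}\geq-2i$, for $i=0,\ldots,M$. These indices increase strictly because the weights are at least $-2$. After $t_{i}$, the partial sums stay below $S_{t_{i}}$ and end below $S_{t_{i}}-a$, so an $a$-descent starts at $t_{i}$.

By \eqref{E:descents} and Markov's inequality, we can choose an integer $M_{1}\geq1$, put $b=2M_{1}$, and then choose an integer $M_{2}$, all depending only on $h$ and $\varepsilon$, so that the event
\begin{equation*}
\mathcal{E}=\{\text{at most $M_{1}$ $H$-descents and at most $M_{2}$ $(H-b)$-descents exist}\}
\end{equation*}
has probability at least $1-\varepsilon/2$. We take $n$ so large that $H\geq b+1$. On $\mathcal{E}$, no trail has weight less than $-H-b$.

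Suppose that $\mathcal{E}$ occurs, and consider a nonpositive cycle with $k$ arcs. Restart it at a vertex where the maximum of $S_{0},\ldots,S_{k-1}$ is attained. All partial sums then become nonpositive, and hence lie in $[-H-b,0]$. Append an arbitrary point $S_{k+1}\in(0,1]$, and cut the resulting sequence into pieces by means of the intervals
\begin{equation*}
I_{+}=[-H,0],
\qquad
I_{-}=[-H-b,-b].
\end{equation*}
The first piece runs until the sequence leaves $I_{+}$. The next runs from there until it leaves $I_{-}$, and so on alternately, until $S_{k+1}$ is reached.

A piece in $I_{+}$ starts in $(-b,0]$ and ends in $[-H-b,-H)\cup(0,1]$. A piece in $I_{-}$ starts in $[-H-b,-H)$ and ends in $(-b,1]$. In both cases, it starts within distance $b$ of an endpoint of its interval and ends in a set of measure $b+1$. Furthermore, each piece in $I_{+}$ that ends below $-H$ contains an $(H-b)$-descent. These descents have no arcs in common, so there are at most $2M_{2}+1$ pieces in all.

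It remains to count cycles whose partial sums have these properties. There are at most $n^{k}$ vertex sequences for a rooted cycle with $k$ arcs. By \eqref{E:dominate}, the expected sum of $\Psi$ over such cycles is at most the sum over $k$ of the integrals of $e^{S_{k}}\prod_{i\leq k}\kappa(S_{i}-S_{i-1})$ over the sequences described. Condition (a) yields
\begin{equation*}
e^{S_{k}}\leq6e\int_{0}^{1}\kappa(S_{k+1}-S_{k})\,dS_{k+1}.
\end{equation*}
We now integrate out the pieces, from the last to the first. By Proposition~\ref{P:exit} and the Cauchy--Schwarz inequality, each contributes at most $C_{b}\sqrt{b+1}$. Therefore,
\begin{equation*}
\mathsf{E}\Bigl[\ind_{\mathcal{E}}\sum_{\gamma\text{ nonpositive}}\Psi(\gamma)\Bigr]
\leq6e\sum_{i=1}^{2M_{2}+1}\bigl(C_{b}\sqrt{b+1}\bigr)^{i}.
\end{equation*}
The right-hand side depends only on $h$ and $\varepsilon$, and Markov's inequality completes the proof.
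\end{proof}

\section{Asymptotic solution of two-stage problem}
\label{s:solution}

\subsection{First-stage problem}

Let $L$ be the length of the almost surely unique cycle of color $1$ with mean $W$. Put
\begin{equation*}
\Theta(t)=\sum_{k\geq1}\frac{k^{k-1}}{k!}\Bigl(\frac{t}{e}\Bigr)^{k},
\qquad
0\leq t\leq1.
\end{equation*}
This function increases continuously from $\Theta(0)=0$ to $\Theta(1)=1$. The following lemma collects the results of \cite{DSW,MW} that we need.

\begin{lemma}
\label{L:first}
In the exponential model,
\begin{equation}
\lim_{n\to\infty}\Prob(W>t)=e^{-\Theta(t)},
\qquad
0\leq t\leq1.
\label{E:MW}
\end{equation}
For each $\varepsilon>0$, there is $K\geq1$ such that, for large $n$ and outside an event of probability at most $\varepsilon$, the condition $W>1$ implies
\begin{equation}
W\leq w^{+}:=1+\frac{\pi^{2}}{2\ell^{2}}+\frac{K}{\ell^{3}},
\qquad
L\geq\frac{\ell^{3}}{K}.
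\label{E:DSW}
\end{equation}
\end{lemma}
\begin{proof}
For the complete digraph without loops, \cite[Theorem~5.1]{MW} gives the limit $e^{-\Theta(t)+t/e}$ in \eqref{E:MW}, and \cite[Theorem~1.1]{DSW} gives the second assertion. The lightest loop is independent of the other arcs and is exponential with mean $e$. It exceeds $t$ with probability $e^{-t/e}$, and falls in $(1,w^{+}]$ with probability tending to zero.
\end{proof}

\subsection{Second-stage problem when $W\leq1$}

Writing $s_{+}=\max(s,0)$, we define
\begin{equation*}
\Lambda(t,y)=\sum_{k\geq1}\frac{e^{-k}}{k\cdot k!}\sum_{r=1}^{k}\binom{k}{r}(kt-ry)_{+}^{k}.
\end{equation*}
If the series diverges, we set $e^{-\Lambda(t,y)}=0$.

\begin{theorem}
\label{T:short}
Let $\delta=0$. For all $0<w\leq1$ and $y\in\mathbb{R}$,
\begin{equation}
\lim_{n\to\infty}\Prob(W\leq w,\ Y_{2}\leq y)=\int_{0}^{w}e^{-\Theta(t)-\Lambda(t,y)}\,d\Theta(t).
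\label{E:law}
\end{equation}
In particular, given $W\leq1$, the pair $(W,Y_{2})$ converges in distribution to a pair of finite random variables.
\end{theorem}
\begin{proof}
Consider the cycles with $k$ arcs, of which $r$ have color $2$ and the others color $1$. The expected number of those whose $\xi$-weight is at most $s$ is bounded by, and converges to,
\begin{equation*}
\binom{k}{r}\frac{e^{-k}s^{k}}{k\cdot k!}.
\end{equation*}
Counts for finitely many different pairs $(k,r)$ converge jointly to independent Poisson variables. Indeed, a union of different cycles that are not vertex-disjoint has more arcs than vertices, and so such families contribute $O(1/n)$ to each mixed factorial moment.

Fix $y$. For $0<t<1$, let $R(t)$ be the number of negative cycles of $\G(t;y)$ that contain color $2$. Let $\nu$ be the measure with density $e^{-1}(\ind\{s\geq-t\}+\ind\{s\geq y-t\})$. Then
\begin{equation*}
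\Theta(t)+\Lambda(t,y)=\sum_{k\geq1}\frac{\nu^{*k}((-\infty,0))}{k}.
\end{equation*}
Put
\begin{equation*}
\varphi=\varphi(t,y)=\min_{\theta>0}\int e^{-\theta s}\nu(ds)
=\min_{\theta>0}\frac{e^{\theta t-1}(1+e^{-\theta y})}{\theta}.
\end{equation*}
At the minimizing $\theta$, the measure $e^{-\theta s}\nu(ds)/\varphi$ is a probability distribution with zero mean and finite variance. Changing to this measure and applying the central limit theorem, we find for some $c>0$ and all large $k$ that
\begin{equation*}
c\,e^{-\theta\sqrt{k}}\varphi^{k}\leq\nu^{*k}((-\infty,0))\leq\varphi^{k}.
\end{equation*}

We claim that, if $\varphi(t,y)\neq1$ and $0<t'<1$, then
\begin{equation}
\lim_{n\to\infty}\Prob(W>t',\ R(t)=0)=e^{-\Theta(t')-\Lambda(t,y)}.
\label{E:void}
\end{equation}
Apply the Poisson limit to cycles of length at most $k_{0}$, and let $k_{0}\to\infty$. If $\varphi<1$, the expected number of relevant longer cycles tends to zero uniformly in $n$. If $\varphi>1$, then $\Lambda(t,y)=\infty$, and the short cycles already force the limit to be zero.

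By Proposition~\ref{P:cycles}, $Y_{2}\leq y$ is equivalent to $R(W)=0$. Since $R$ is nondecreasing, the probability $\Prob(t_{i-1}<W\leq t_{i},\ Y_{2}\leq y)$ lies between
\begin{equation*}
\Prob(t_{i-1}<W\leq t_{i},\ R(t_{i})=0)
\quad\text{and}\quad
\Prob(t_{i-1}<W\leq t_{i},\ R(t_{i-1})=0).
\end{equation*}
As $\varphi$ increases strictly in $t$, it equals one at no more than one point. Take $0<t_{0}<\cdots<t_{m}<w$ avoiding this point, and sum over $i$. By \eqref{E:void}, the two bounds converge to the lower and upper Riemann--Stieltjes sums of the monotone function $e^{-\Lambda(\cdot,y)}$ with respect to the continuous function $1-e^{-\Theta}$. Refining the partition and using \eqref{E:MW} to let $t_{0}\to0$ and $t_{m}\to w$, we obtain \eqref{E:law}.

Finally, fix $t<1$. As $y\to\infty$, we have $\varphi(t,y)\to t$, and so $\Lambda(t,y)\to0$ by dominated convergence. As $y\to-\infty$, we have $\Lambda(t,y)\geq(t-y)/e\to\infty$. Thus no mass escapes to infinity.
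\end{proof}

\subsection{Second and later stages when $W>1$}

\begin{theorem}
\label{T:long}
Let $q\geq2$ be fixed and $\delta\to0$. Suppose that $q=2$ or $\delta=0$. Then
\begin{equation*}
\lim_{z\to\infty}\limsup_{n\to\infty}
\Prob\Bigl(W>1,\ \Bigl|Y_{q}-\log\frac{1}{\delta+\ell^{-3}}\Bigr|>z\Bigr)=0.
\end{equation*}
\end{theorem}
\begin{proof}
Put $\sigma=\delta+\ell^{-3}$. Fix $\varepsilon>0$, and take $K$ and $w^{+}$ from Lemma~\ref{L:first}. All constants below are fixed before $n$ is taken large. For fixed $h$ and $a=\ell-h+2$, the number $\lambda$ of Proposition~\ref{P:norm} satisfies
\begin{equation}
\log\lambda=w-w^{+}+\frac{K-\pi^{2}(h-4)+o(1)}{\ell^{3}}.
\label{E:lambda}
\end{equation}

\emph{Lower bound.}
Deleting the constraints of the intermediate stages can only decrease $\mu_{q}$, and the matrices are independent and identically distributed. It is therefore enough to treat $q=2$. Put $y=-\log\sigma-z$ with $z>0$, so that $y\to\infty$ and $y\leq3\log\ell$.

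Let $\gamma$ be the minimum mean cycle of $\G(0;y)$. Denote its length by $k$ and its mean by $W'$, and note that $W'\leq W$. Let $N$ be the number of its arcs of weight greater than $y$, and $r$ the number of its arcs of color $2$. We show that a small value of $Y_{2}$ makes $\gamma$ long and $N/k$ small, and then that such a cycle is unlikely to exist.

Condition on the array of minima $\min(\xi_{ij}^{1},\xi_{ij}^{2}+y)$. This determines $N$ and the vertex sequence of $\gamma$. A minimum below $y$ is attained by color $1$. By the memoryless property, each minimum above $y$ is attained by either color with probability $1/2$, independently of the others. Thus $r$ is conditionally binomial with parameters $N$ and $1/2$. For $j=2/\varepsilon$ and $N\geq1$, Chebyshev's inequality bounds the conditional probability of $N>3r+j$ by
\begin{equation*}
\frac{N/4}{(N/6+j/3)^{2}}\leq\frac{9}{8j}\leq\varepsilon.
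\end{equation*}
For $N=0$, this probability is zero.

Suppose now that \eqref{E:DSW} holds, that $N\leq3r+j$, and that $Y_{2}\leq y-1$. By Proposition~\ref{P:cycles}, the weight of $\gamma$ in $\G(W-\delta;y-1)$ is nonnegative. This weight is $kW'-r-k(W-\delta)$, and hence $r\leq k\delta$. If $r\geq1$, then $k\sigma\geq1$. If $r=0$, then $\gamma$ is the optimal cycle of the first stage, and $k=L\geq\ell^{3}/K$. In both cases,
\begin{equation}
k\sigma\geq1/K,
\qquad
N\leq K'\sigma k,
\qquad\text{where }K'=3+jK.
\label{E:few}
\end{equation}

Modify $\G(0;y)$ by adding $3$ to each weight that exceeds $y$, and then subtracting $w=w^{+}+3K'\sigma$ from all weights. In the new graph, $\gamma$ has weight $kW'+3N-kw\leq0$. Put $\psi_{1}=\psi_{2}=\psi=\exp(e^{-y}/12)$ and
\begin{equation*}
\kappa=\psi\Bigl(\kappa_{w}-\tfrac{1}{2}e^{-y}\kappa_{w}(\cdot-y)+\tfrac{3}{2}e^{-y-3}\kappa_{w}(\cdot-y-3)\Bigr).
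\end{equation*}

On the intervals $[-w,y-w)$, $[y-w,y+3-w)$ and $[y+3-w,\infty)$, the function $e^{1+s}\kappa(s)/\psi$ equals $1$, $1/2$ and $2$. On the same intervals, the densities of the new weights satisfy $en(f_{1}+f_{2})\leq1$, $0$ and $2$, respectively. Hence \eqref{E:dominate} holds. Since $w\to1$ and $2e<6$, so do (a) and (b).

To verify (c), apply Proposition~\ref{P:norm} with $\alpha=e^{-y}/2$ and the triangle inequality:
\begin{equation*}
\lambda_{\ell+2}(\kappa)
\leq\psi\lambda\Bigl(1-\tfrac{1}{4}e^{-y}+\tfrac{3}{2}e^{-y-3}\Bigr)
\leq\psi\lambda\Bigl(1-\tfrac{1}{6}e^{-y}\Bigr).
\end{equation*}
We use \eqref{E:lambda} with $h=0$, together with $4\pi^{2}<40$ and $e^{-y}=e^{z}\sigma$, to obtain
\begin{equation*}
\log\lambda_{\ell+2}(\kappa)\leq\sigma\bigl(3K'+K+40-e^{z}/12\bigr).
\end{equation*}
This is negative for large $z$, and then $\kappa$ is $\ell$-admissible.

By \eqref{E:few}, we have $\Psi(\gamma)=\psi^{k}\geq\exp(e^{z}/(12K))$, which exceeds $C(0,\varepsilon)$ for large $z$. By Proposition~\ref{P:count}, the new graph contains such a nonpositive cycle with probability at most $\varepsilon$. Adding the three exceptional probabilities, we get
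\begin{equation*}
\limsup_{n\to\infty}\Prob(W>1,\ Y_{2}\leq-\log\sigma-z-1)\leq3\varepsilon.
\end{equation*}

\emph{Upper bound.}
By the lower bound, we can choose $z_{0}$ so that, for large $n$ and outside an event of probability at most $\varepsilon$, the condition $W>1$ implies
\begin{equation}
Y_{p}\geq y_{0}:=-\log\sigma-z_{0},
\qquad
2\leq p<q.
\label{E:middle}
\end{equation}
For $q=2$, this requirement is empty. Put $y=-\log\sigma+z$ with $z>0$, and $w=w^{+}-\delta$.

Suppose that \eqref{E:DSW} and \eqref{E:middle} hold and that $Y_{q}>y$. Proposition~\ref{P:cycles} provides a negative cycle $\gamma$ with an arc of color $q$. This cycle remains negative in $\G(w;y_{0},\ldots,y_{0},y)$, where no weight is larger than before. For the latter graph, take $\psi_{q}=e^{z}$ and $\psi_{p}=1$ for $p<q$. Then $\Psi(\gamma)\geq e^{z}$, and \eqref{E:dominate} holds with
\begin{equation*}
\kappa=\kappa_{w}+(q-2)e^{z_{0}}\sigma\,\kappa_{w}(\cdot-y_{0})+\sigma\,\kappa_{w}(\cdot-y).
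\end{equation*}

Condition (a) holds for large $n$, and (b) holds because $e^{s}\kappa(s)$ is nondecreasing. We have $\sigma-\delta=\ell^{-3}$ and, by assumption, $(q-2)\sigma=(q-2)\ell^{-3}$. The triangle inequality and \eqref{E:lambda} therefore give
\begin{equation*}
\log\lambda_{\ell-h+2}(\kappa)\leq\frac{1+(q-2)e^{z_{0}}+K-\pi^{2}(h-4)+o(1)}{\ell^{3}}.
\end{equation*}
Thus $\kappa$ is $(\ell-h)$-admissible for a constant $h$ that does not depend on $z$. Choosing $z$ with $e^{z}>C(h,\varepsilon)$ and applying Proposition~\ref{P:count}, we conclude that
\begin{equation*}
\limsup_{n\to\infty}\Prob(W>1,\ Y_{q}>-\log\sigma+z)\leq3\varepsilon.
\qedhere
\end{equation*}
\end{proof}

\section{Overall solution and price of being second}
\label{s:overall}

Scheduled alone, project $p$ has the optimal value $\rho(\bm{A}_{p})$. The variable $en(\tau-\rho(\bm{A}_{p}))$ has the same law as $W$, which is bounded in probability by Lemma~\ref{L:first}. Hence $en(\mu_{p}-\rho(\bm{A}_{p}))=Y_{p}+O_{\Prob}(1)$, and the two theorems yield the following.

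\begin{corollary}
The event $\mathcal{L}=\{\mu<\tau-1/(en)\}$, which depends only on the first project, has probability tending to $1/e$.
\begin{enumerate}
\item
Given that $\mathcal{L}$ fails, the price of being second in \eqref{E:two} is $\eta-\rho(\bm{A})=O_{\Prob}(1)/n$.
\item
Given $\mathcal{L}$, for every fixed $p\geq2$, stage $p$ of the lexicographic problem pays
\begin{equation*}
\mu_{p}-\rho(\bm{A}_{p})=\frac{3\log\log n+O_{\Prob}(1)}{en}.
\end{equation*}
\item
Given $\mathcal{L}$, if the first project concedes $\delta/(en)$ with $\delta\to0$, then the second pays
\begin{equation*}
\mu_{2}-\rho(\bm{A})=\frac{-\log(\delta+\log^{-3}n)+O_{\Prob}(1)}{en}.
\end{equation*}
\end{enumerate}
\end{corollary}

The last formula describes the Pareto frontier of the two projects near its lexicographic endpoint. A concession of order $1/(n\log^{c}n)$, where $c>0$, changes the coefficient $3$ into $\min(c,3)$. For example, by giving up $1/(n\log n)$, the first project removes two thirds of the loss of the second.

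The theorems also give the probability that the second project does at least as well as the first. Since $\Theta(t)+\Lambda(t,0)$ equals $\Theta(2t)$ for $t\leq1/2$ and is infinite for $t>1/2$, we have
\begin{equation*}
\lim_{n\to\infty}\Prob(\eta\leq\mu)=\int_{0}^{1/2}e^{-\Theta(2t)}\,d\Theta(t)\approx0.17.
\end{equation*}
For separately scheduled projects, the corresponding limit is $1/2$.

\section{Discussion}

Theorem~\ref{T:long} locates $Y_{2}$ within a window of bounded width. We have not shown that $Y_{2}-3\log\log n$ has a limit law given $W>1$.

We have also treated the third and later stages only when $W>1$. When $W\leq1$, the second stage may itself bring the two-colored graph to the threshold $\varphi=1$ that appears in the proof of Theorem~\ref{T:short}. We expect the third stage then to pay an amount of order $(\log\log n)/n$ with a random coefficient. A proof along the above lines would need an analogue of \eqref{E:DSW} for mixed arc weights.

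Finally, the model of \cite{KS} allows arbitrary matrices of due date-start constraints. If these are random too, the relevant cycles alternate between tasks and workers in a bipartite graph with two kinds of random arcs. It would be interesting to find the price of being second in that setting.

\end{document}
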